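# Achieving Transparency Report Privacy in Polynomial Time: The Adversary's Strength Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithmic transparency report (ATR) must be faithful, private, and affordable to compute. We show that the choice of adversary can decide whether a polynomial-time report exists at all. Our main theorem concerns reports that state, for each candidate explanation of a decision process, the share of data subjects whose decisions it explains. Against efficient adversaries, we give a linear-time scheme with a hard fidelity guarantee that needs only polylogarithmically many subjects. Against unbounded adversaries, we give a class of explanations for which no polynomial-time scheme works with any polynomial number of subjects. The assumptions are indistinguishability obfuscation and Rudich's super-bits conjecture. This separates computational from statistical differential privacy for summaries of counting queries, answering a question in Vadhan's survey. We also prove, under the decisional linear assumption, that the failure probability of differential privacy cannot in general be amplified efficiently. This answers a question of Blanc, Pires and Pitassi.

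## 1 Introduction

A transparency report describes an opaque decision process through surrogate models, approval rates and fairness measures. It is computed from people's records, so it can expose them. Chen, Golubchik and Pal [1] bound the confidence of an honest-but-curious adversary while keeping every reported number close to the truth. Their scheme is linear in the size of the reported table. That table, however, can be exponential in the number of attributes. A report on a rich decision process must therefore be a short summary from which any entry can be computed.

Their work deliberately adopts a weak adversary. *Can a weaker adversary make a private report tractable when it otherwise is not?*

The most basic weakening is to limit the adversary's running time, which leads to computational differential privacy [2]. For low-dimensional numerical outputs, this is known to give essentially no advantage [3, 4]. The known separations [4, 5] concern tasks whose outputs must contain cryptographic proofs. Vadhan [6, Section 10] asks for a separation under a natural utility measure, such as the error in answering or summarizing counting queries.

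A second weakening allows the guarantee to fail with small probability. For statistical tasks, a sufficiently small failure probability can be driven down further by an inefficient transformation [7]. Blanc, Pires and Pitassi [8, Section 4] leave open whether an efficient transformation exists.

**Goal** - We determine whether these two weakenings enlarge the set of reports that can be produced in polynomial time. Both do.

**Research Contributions** -

- We demonstrate a fairness report that is safe against efficient adversaries, although every equally faithful report reveals almost all secrets to an unbounded one. This needs only one-way functions, but its query family is not explicit (Section 3).
- For every identifiable class of explanations, we give a linear-time report that is private against efficient adversaries. Its error bound holds on every dataset and every query with probability one (Section 7).
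- For one such class, we rule out every polynomial-time report that is private against unbounded adversaries, whatever its format. The proof turns such a report into short certificates that random data has no common explanation (Section 8).
- We give a task on which subsampling is, up to a factor of six, the best efficient way to reduce the failure probability (Section 9).

## 2 Applicability and Limitations

### 2.1 Applicability

Our scheme applies when a candidate explanation is easy to test against a record and a record fits at most one explanation, up to equivalence. The agency need not be able to *find* the explanation. An auditor holding detailed case files can publish one report against which the public later tests any proposed rule. A second example is a frequency report on secrets stored as salted hashes, provided the hash is injective for each salt.

### 2.2 Limitations

All our separations are conditional on the assumptions in Section 4.3, and the hard instances are cryptographic constructions. Obfuscation is not currently practical.

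Our guarantee limits what a report reveals through a person's own record. It does not prevent inference from population-level correlations, which is the main leak examined in [1].

The main theorem concerns summaries of exponentially large tables. It does not settle the case of a polynomial-size table written out in full.

## 3 Demonstrating the Gap via a Fairness Report

Suppose $n$ subjects have secret outcomes $s\in\{\pm1\}^n$. A split $v\in\{\pm1\}^n$ divides them into two groups, and the disparity between the groups is $\langle v,s\rangle/n$. The privacy terms below are defined in Section 5.

**Proposition 1.** *Assume that one-way functions exist. Fix $c\in(0,1)$ and $\varepsilon\in(0,1]$. For all large $n$ there is a fixed set $V$, containing all but a $2^{1-n^c}$ fraction of the splits, such that:*

*(a) A polynomial-time scheme always reports every disparity in $V$ within $O(n^{-(1-c)/2}\log^2 n)$. It is computationally $(\varepsilon,\delta)$-private with negligible $\delta$.*

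*(b) Whenever $s\in V$, any report that has error at most $\alpha$ on all of $V$ lets an unbounded adversary recover all but $\alpha n$ secrets.*

*Proof.* See Appendix A. The scheme adds pseudorandom noise, and $V$ consists of the splits that are nearly orthogonal to the noise of every seed. ∎

This example has a weakness: we have no efficient test for membership in $V$. In our main theorem, every string of the right length names a query, and every query must be answered.

## 4 Problem Setup

Throughout, $\lambda$ is the security parameter and the number $n$ of records is at most polynomial in $\lambda$. Asymptotic statements refer to all sufficiently large $\lambda$.

### 4.1 Explanations and Coverage

**Definition 1 (Explanation class).** An explanation class is a polynomial-size circuit family $F$. It maps an explanation $x$ and a subject's profile $i$ to a string $F(x,i)$ of decisions. A record is a pair $z=(i,b)$, and $x$ *explains* $z$ if $F(x,i)=b$. The *coverage* of $x$ on a dataset $Z=(z_1,\dots,z_n)$ is the counting query

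$$q_x(Z)=\frac1n\,\bigl|\{j: x\text{ explains }z_j\}\bigr|.$$

Explanations $x$ and $x'$ are *equivalent* if $F(x,\cdot)=F(x',\cdot)$. The class is *identifiable* if any two explanations that agree on one profile are equivalent.

### 4.2 Adversarial Settings

The adversary sees only the published report. It may know the scheme, the class, the other records, and two candidates for the target's record. An *efficient* adversary is a polynomial-size circuit family, so it may hold arbitrary advice of polynomial length about all of these. An *unbounded* adversary is an arbitrary test.

Our lower bounds also allow the scheme to be a nonuniform randomized circuit family.

### 4.3 Hardness Assumptions

**Assumption 1 (Indistinguishability obfuscation).** There is a polynomial-time randomized map $\mathcal O$ on circuits such that $\mathcal O(C)$ always computes the same function as $C$. If $C$ and $C'$ have the same size and compute the same function, then $\mathcal O(C)$ and $\mathcal O(C')$ are computationally indistinguishable.

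Such obfuscators follow from well-studied assumptions [9].

**Assumption 2 (Super-bits [10]).** There is a polynomial-size family $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$ such that every polynomial-size *nondeterministic* circuit family $D$ satisfies

$$\Pr[D(U_{\lambda+1})=1]\le \Pr[D(G(U_\lambda))=1]+\mathrm{negl}(\lambda).$$

Here $U_k$ is a uniform $k$-bit string. The inequality is one-sided because a nondeterministic circuit can guess a seed. Rudich conjectures it even for circuits of size $2^{\lambda^{\Omega(1)}}$.

Section 9 uses the decisional linear assumption on bilinear groups, through the proof systems of [11].

## 5 Privacy and Fidelity

### 5.1 Privacy Measure

Two datasets are *neighbors* if they differ in one record.

**Definition 2 (Privacy [2, 12]).** A scheme $M$ is *statistically $(\varepsilon,\delta)$-private* if, for all neighbors $Z,Z'$ and all tests $A$,

$$\Pr[A(M(Z))=1]\le e^{\varepsilon}\Pr[A(M(Z'))=1]+\delta. \tag{1}$$

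It is *computationally $(\varepsilon,\delta)$-private* if (1) holds for every efficient $A$, up to a negligible additive term.

This is a confidence bound in the spirit of [1]. If $Z$ and $Z'$ are equally likely, then (1) gives

$$\Pr[A=1\text{ and the dataset is }Z]\le\beta\Pr[A=1]+\delta,\qquad \beta=\frac{e^\varepsilon}{1+e^\varepsilon}.$$

In particular, $\varepsilon=O(\log\lambda)$ permits confidence as high as $1-1/\mathrm{poly}(\lambda)$.

### 5.2 Utility Measure: Fidelity

A report $y$ is interpreted by a public function $\mathrm{Read}$.

**Definition 3 (Fidelity).** A report $y$ is *$\alpha$-faithful* to $Z$ if $|\mathrm{Read}(y,x)-q_x(Z)|\le\alpha$ for every $x$. A scheme is $\alpha$-faithful with probability $p$ if, for every $Z$, its output is $\alpha$-faithful with probability at least $p$.

This is the additive fidelity of [1] with parameter $1-\alpha$. To meet it with certainty, we use bounded noise.

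**Lemma 1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\tau=\lceil(2/\varepsilon)\ln(2/\delta)\rceil$. Let $\eta\in\{0,\dots,2\tau\}$ satisfy $\Pr[\eta=t]\propto e^{-\varepsilon|t-\tau|/2}$. For integers $c,c'$ with $|c-c'|\le1$ and every set $E$,*

$$\Pr[c-\eta\in E]\le e^{\varepsilon/2}\Pr[c'-\eta\in E]+\delta/2 .$$

*Proof.* On the common support, the probabilities differ by a factor of at most $e^{\varepsilon/2}$. At most one value of $c-\eta$ lies outside that support. It is an endpoint, so its probability is at most $e^{-\varepsilon\tau/2}\le\delta/2$. ∎

Algorithms sample $\eta$ from this range with negligible statistical error, which affects none of the statements below.

## 6 Privacy–Time Trade-off

### 6.1 The Main Theorem

**Theorem 1.**

*(a) Under Assumption 1, let $F$ be any identifiable class, let $\alpha\in(0,1)$, and let $\varepsilon,\delta,\tau$ be as in Lemma 1. For every*

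$$n\ge n_0:=\lceil 2\tau/\alpha\rceil=O\!\left(\frac{\log(2/\delta)}{\alpha\varepsilon}\right),$$

*there is a computationally $(\varepsilon,\delta)$-private scheme that is $\alpha$-faithful with probability one. Producing the report and reading any entry each take time $n\cdot\mathrm{poly}(\lambda,n_0)$.*

*(b) Under Assumption 2, there is an identifiable class with the following property. For every polynomially bounded $n$ and every $\varepsilon=O(\log\lambda)$, no polynomial-size scheme is both statistically $(\varepsilon,\frac1{10n})$-private and $\frac13$-faithful with probability $0.9$. This holds even if $\mathrm{Read}$ has unlimited running time.*

*Practical Implications of Theorem* - Take constant $\alpha$ and $\varepsilon$, and $\delta=\lambda^{-\log\lambda}$. Then $O(\log^2\lambda)$ subjects suffice against efficient adversaries. Against unbounded adversaries, no polynomial number suffices for an efficient scheme, even with much weaker privacy and fidelity. The obstacle is time alone: the proof of (a) shows that the exponentially long table can be published with statistical privacy from the same $O(\log^2\lambda)$ subjects.

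### 6.2 Drawbacks of Existing Methods

Hardness results for private summaries have come from traitor tracing [13, 14]. Their tracing algorithms are efficient, so they rule out computational privacy as well.

The separation of Bun, Chen and Vadhan [4] extracts a signature by brute force from an output of prescribed form. An arbitrary summary has no prescribed form. Our argument instead uses the *code* of the scheme to build a nondeterministic test.

## 7 Linear-Time Solution against Efficient Adversaries

**Algorithm 1 (Private coverage report).**

1. Split the records by position into batches of size at least $n_0$ and less than $2n_0$.
2. For each batch $B=(z_1,\dots,z_k)$, draw independent noises $\eta_1,\dots,\eta_k$ as in Lemma 1.
3. Build a circuit $C_B$. On input $x$, it computes $J=\{j:x\text{ explains }z_j\}$. It returns $0$ if $J$ is empty, and $\max\{0,|J|-\eta_{\min J}\}$ otherwise.
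4. Pad $C_B$ to a size depending only on the public parameters, and publish $\mathcal O(C_B)$.

To read entry $x$, evaluate all published circuits at $x$, add the results, and divide by $n$.

**Lemma 2.** *The function computed by $C_B$, viewed as a table, is statistically $(\varepsilon,\delta)$-private in $B$.*

*Proof.* By identifiability, equivalent explanations have the same set $J$, and inequivalent explanations have disjoint sets. Different equivalence classes with nonempty sets therefore use different noise variables.

So the table has the same law as the following one. For each equivalence class, take the number $c$ of records it explains, draw an independent $\eta$, and output $\max\{0,c-\eta\}$. Classes with $c=0$ give $0$ in both descriptions.

Replacing a record changes at most two counts, each by one. The claim follows from Lemma 1, basic composition and post-processing. ∎

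*Lemma Insight* - The table is a stability-based histogram [15]. The agency may be unable to locate its nonzero cells, but it can write a short program that computes any given cell.

**Proof of Theorem 1(a).** Each batch contributes an error of at most $2\tau\le\alpha|B|$, which gives fidelity. There are at most $n/n_0$ circuits, each of size $\mathrm{poly}(\lambda,n_0)$, which gives the running time.

For privacy, define an inefficient scheme $\widetilde M$. Before obfuscating, it replaces each $C_B$ by the lexicographically first circuit of the same size that computes the same function. Its output is a post-processing of the tables in Lemma 2, and each record belongs to one batch. Hence $\widetilde M$ is statistically $(\varepsilon,\delta)$-private.

Fix a dataset and the noises. Assumption 1, applied one batch at a time, shows that Algorithm 1 and $\widetilde M$ have computationally indistinguishable outputs. Averaging over the noises preserves this. Therefore (1) holds for Algorithm 1 against efficient tests, up to a negligible term. ∎

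The proof gives the stronger, simulation-based form of computational privacy from [2].

## 8 No Polynomial-Time Solution against Unbounded Adversaries

### 8.1 A Class That Cannot Be Refuted

**Lemma 3.** *Under Assumption 2, there is an identifiable class*

$$F:\{0,1\}^{2\lambda}\times\{0,1\}^{\lambda}\to\{0,1\}^{6\lambda}$$

*with the following property. For every polynomial-size set $I$ of profiles and every polynomial-size nondeterministic $D$,*

$$\Pr_{w}\bigl[D((w_i)_{i\in I})=1\bigr]\le\Pr_x\bigl[D((F(x,i))_{i\in I})=1\bigr]+\mathrm{negl}(\lambda),$$

*where $x$ and the strings $w_i$ are uniform.*

*Proof.* See Appendix B. We mask a pseudorandom function with a linear encoding of a commitment to its key. ∎

*Lemma Insight* - Many random case files almost never share an explanation. For this class, that fact usually has no short certificate.

### 8.2 Private Reports Are Stable on Large Pools

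Let $W=(z_{rj})$ be an $n\times L$ array of records. Write $\mu_W$ for the law of the report obtained by choosing one record uniformly from each row and running $M$ on the result. Let $\mathrm{TV}$ denote total variation distance.

**Lemma 4.** *Let $M$ be statistically $(\varepsilon,\delta)$-private. If the entries of $W$ are independent and $\mu=\mathbb E\,\mu_W$, then*

$$\mathbb E\,\mathrm{TV}(\mu_W,\mu)\le n\left(\delta+\tfrac12\sqrt{e^\varepsilon/L}\right).$$

*Proof.* See Appendix C. We reveal one row at a time and bound the variance of each output probability. ∎

### 8.3 From a Private Report to a Certificate

We use one result from complexity theory.

**Fact 1 ([16, 17]).** *There is a polynomial-size nondeterministic circuit family that takes two sampling circuits as input. It accepts if their output distributions have total variation distance below $1/3$, and rejects if the distance is above $2/3$.*

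Indeed, this promise problem has statistical zero-knowledge proofs. It therefore lies in $\mathsf{AM}\cap\mathsf{coAM}$, and $\mathsf{AM}\subseteq\mathsf{NP}/\mathsf{poly}$.

**Proof of Theorem 1(b).** Take $F$ from Lemma 3, and suppose that a scheme $M$ as in the statement exists. Let $L$ be the least power of two that is at least $100n^2e^\varepsilon$. Then $L$ is polynomial in $\lambda$. Fix distinct profiles $i_{rj}$ for $r\le n$ and $j\le L$.

We define a nondeterministic circuit $D$. Its input is an array $w=(w_{rj})$ of $6\lambda$-bit strings, from which it forms the records $z_{rj}=(i_{rj},w_{rj})$. It writes down two sampling circuits:

- The first chooses one record from each row and runs $M$. It samples $\mu_W$.
- The second chooses one profile from each row, attaches fresh uniform decisions to it, and runs $M$. It samples the average $\mu$ of $\mu_W$ over uniform $w$.

Then $D$ applies the test of Fact 1 to this pair. Since $M$ has polynomial size, so does $D$.

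*Uniform inputs are often accepted.* By Lemma 4,

$$\mathbb E\,\mathrm{TV}(\mu_W,\mu)\le 0.1+0.05=0.15.$$

By Markov's inequality, the distance is below $1/3$ with probability at least $0.55$. So $D$ accepts with probability at least $0.55$.

*Explained inputs are always rejected.* Suppose $w_{rj}=F(x,i_{rj})$ for all $r,j$. Consider the set of reports

$$E_x=\{y:\mathrm{Read}(y,x)>1/2\}.$$

Every dataset drawn from $W$ has $q_x=1$, so fidelity gives $\mu_W(E_x)\ge0.9$. A dataset drawn by the second circuit has $q_x=0$ except with probability at most $n2^{-6\lambda}$. Thus $\mu(E_x)\le0.1+n2^{-6\lambda}$. The distance exceeds $2/3$, and $D$ rejects.

These two conclusions contradict Lemma 3. The circuit $D$ never evaluates $\mathrm{Read}$, so the cost of $\mathrm{Read}$ is irrelevant. ∎

### 8.4 Theorem Insights

**Remark 1 (The threshold on $\delta$ has the right order).** Publishing 90 records, drawn independently and uniformly from $Z$, is efficient and statistically $(0,90/n)$-private. Over all equivalence classes, the variances of the sampled coverages sum to at most $1/90$. By Chebyshev's inequality, this report is $\frac13$-faithful with probability at least $0.9$.

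**Remark 2 (The adversary need not know the other records).** Appendix C uses privacy only when each of the other records is drawn independently from a distribution on at least $L$ values. The lower bound thus also applies when, as in [1], the adversary knows only distributions for the other subjects.

**Remark 3 (An alternative assumption).** The circuit $D$ asks a single statistical-difference question. Assumption 2 can therefore be replaced by the existence of a pseudorandom generator secure against circuits with an oracle for that problem. The hybrids of Appendix B apply unchanged.

## 9 The Failure Probability Cannot Be Amplified Efficiently

A *statistical task* specifies a family of populations and a set of valid outputs for each. A scheme receives independent records from one of them. It succeeds with probability $p$ if, for every population in the family, its output is valid with probability at least $p$. Privacy is still required on all datasets.

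Running a scheme on a random $n$-subset of $N$ records multiplies $\delta$ by $n/N$. This keeps the product of $\delta$ and the dataset size fixed. We show that efficient schemes cannot always do better.

**Theorem 2.** *Assume the decisional linear assumption. For every polynomial $T=T(\lambda)\ge3$, there is a statistical task with efficiently checkable outputs such that:*

*(a) For every constant $\varepsilon\in(0,1]$ and every $n\ge\lambda$, some scheme runs in time $n\cdot\mathrm{poly}(\lambda)$, succeeds with probability $1-1/T$, and is statistically $(\varepsilon,\frac{3}{nT})$-private.*

*(b) For every polynomially bounded $n$, no polynomial-size scheme succeeds with probability $2/3$ while being $(\frac\lambda2,\frac1{2nT})$-private, even computationally.*

*Proof.* See Appendix D. The task is to certify that a genuine signed record stands behind the report. There are $T$ proof formats. At most one can expose the record used, and no efficient scheme can tell which. ∎

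*Practical Implications of Theorem* - Take $n=\lambda$ and $T=3\lambda^{c}$ for any constant $c$. There is then an efficient $(1,n^{-c-1})$-private scheme. No efficient scheme for the same task has negligible $\delta$, however large a polynomial dataset it receives. So the amplification theorem of [7] has no general efficient analogue, which answers the question in [8].

## 10 Numerical Example

Take the 90% fidelity and confidence threshold $\beta=0.675$ that appear in the example of [1], with confidence read as in Section 5.1. Then $\alpha=0.1$ and $\varepsilon\approx0.731$. For $\delta=10^{-9}$ we get $\tau=59$ and $n_0=1180$.

Consider one batch of 1180 subjects. An explanation covering 800 of them receives a count between 682 and 800. An explanation covering only one receives the count 0, except with probability below $10^{-9}$. None of these figures depends on the number of candidate explanations.

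## 11 Related Work

Chen, Golubchik and Pal [1] pose report privacy as confidence bounding under a hard fidelity constraint, with running time as a central concern. We keep their fidelity measure and study which adversaries permit polynomial time.

Mironov et al. [2] define computational differential privacy, and the use of pseudorandom noise is a standard example of it. Groce, Katz and Yerukhimovich [3] give barriers to separating it from statistical privacy. Bun, Chen and Vadhan [4] separate the two for efficient schemes. Ghazi et al. [5] separate them even for inefficient statistical schemes, using differing-inputs obfuscation and keyless hash functions. Theorem 1 is a separation of the type in [4]. To our knowledge, it is the first for arbitrary summaries of counting queries. The two error regimes in Proposition 1 parallel the two reconstruction attacks of Dinur and Nissim [18].

Several ingredients of Theorem 1 are borrowed. Goldwasser and Rothblum [19] use statistical difference to rule out statistically secure obfuscation, and Section 8.3 follows that pattern. Lemma 4 is an elementary form of known implications from privacy to distributional stability [7, 20]. The class in Lemma 3 combines the pseudorandom functions of [21] with Naor's commitment technique [22], much like the collision-free function families of [23]. What we add is that an efficient private summary yields nondeterministic refutations, and that identifiability lets obfuscation escape this obstacle.

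Theorem 2 builds on the signature-based task of [4]. Commitments that are extractable only with small probability appear in [24]. Tracing that succeeds only with small probability is used for privacy lower bounds in [25]. Our construction also gives a matching efficient scheme that is private on every dataset.

## 12 Summary

Under the stated assumptions, a faithful summary of counting queries can be produced in linear time against efficient adversaries and yet be intractable against unbounded ones. Likewise, a small probability of privacy failure can be achievable in linear time while a negligible one is intractable. It remains open whether a separation holds for polynomial-size tables written out in full, and whether Theorem 1(b) follows from a more conventional assumption.

# APPENDIX

## A Proof of Proposition 1

Set $\lambda=\lceil n^c\rceil$ and $\delta=n^{-\ln n}$, so that $\tau=O(\log^2n)$. Draw a seed $o\in\{0,1\}^\lambda$ and expand it with a pseudorandom generator [26]. Use the resulting coins to sample $\eta_1,\dots,\eta_n$ as in Lemma 1. Put $e_j(o)=2(\tau-\eta_j)$ and publish $\tilde s=s+e(o)$. The reported disparity of $v$ is $\langle v,\tilde s\rangle/n$.

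With truly random coins, this scheme is statistically private by Lemma 1. With pseudorandom coins, it is therefore computationally private.

Define

$$V=\{v:\ |\langle v,e(o)\rangle|\le4\tau\sqrt{n\lambda}\ \text{ for every seed }o\}.$$

Since $|e_j(o)|\le2\tau$, Hoeffding's inequality shows that each seed excludes at most a $2e^{-2\lambda}$ fraction of the splits. All seeds together exclude at most a $2^{1-\lambda}$ fraction. On $V$, the error is always at most $4\tau\sqrt{\lambda/n}$. This proves (a).

For (b), the adversary chooses the $v\in V$ with the largest reported disparity. Since $s\in V$, that value is at least $1-\alpha$. Hence $\langle v,s\rangle/n\ge1-2\alpha$, so $v$ and $s$ differ in at most $\alpha n$ positions. ∎

## B Proof of Lemma 3

**One-sided hybrids.** Write $X\preceq Y$ if every polynomial-size nondeterministic circuit family accepts $X$ with probability at most negligibly larger than it accepts $Y$.

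Suppose a polynomially long chain of distributions leads from $X$ to $Y$. Suppose each step takes an efficient sampler and replaces one of its uniform $(\lambda+1)$-bit inputs by $G(o)$, for a fresh seed $o$. Then $X\preceq Y$. Otherwise, some step lowers the acceptance probability by a non-negligible amount. Fixing the sampler's other coins in that step gives a circuit violating Assumption 2.

To stretch $G$, set $(s_j,b_j)=G(s_{j-1})$ and output $(b_1,\dots,b_t,s_t)$. This output is reached from a uniform string by such a chain. First replace $(s_t,b_t)$ by $G(s_{t-1})$, then replace $(s_{t-1},b_{t-1})$ by $G(s_{t-2})$, and so on. Let $G_m$ denote the resulting generator with $m$ output bits.

Next, follow [21]. Label the root of a binary tree of depth $\lambda$ with a key $k\in\{0,1\}^\lambda$. Label the children of each node with the two halves of $G_{2\lambda}$ applied to its label. Let $f_k(i)$ be $G_{6\lambda}$ applied to the label of leaf $i$.

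Fix a polynomial-size set $I$ and start with independent uniform strings $w_i$ for $i\in I$. Replace each by the stretch of a fresh leaf label. Then move upward through the at most $\lambda|I|$ ancestors, replacing the children's labels by the stretch of a fresh parent label. Every step has the required direction, so

$$(w_i)_{i\in I}\preceq(f_k(i))_{i\in I}. \tag{2}$$

**The class.** Choose uniform matrices $A\in\mathbb F_2^{4\lambda\times\lambda}$ and $H\in\mathbb F_2^{6\lambda\times4\lambda}$. For $x=(k,o)\in\{0,1\}^{2\lambda}$, define

$$c(x)=G_{4\lambda}(o)\oplus Ak,\qquad F(x,i)=f_k(i)\oplus Hc(x).$$

**Identifiability.** If $k\ne k'$, then $c(x)=c(x')$ means

$$A(k\oplus k')=G_{4\lambda}(o)\oplus G_{4\lambda}(o').$$

This has probability $2^{-4\lambda}$ for each of at most $2^{3\lambda}$ triples $(k\oplus k',o,o')$. So, except with probability $2^{-\lambda}$ over $A$, the value $c(x)$ determines $k$.

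Fix such an $A$. If $c(x)\ne c(x')$, then $F(x,i)=F(x',i)$ has probability $2^{-6\lambda}$ over $H$. There are at most $2^{5\lambda}$ triples $(x,x',i)$. So, except with probability $2^{-\lambda}$, no such equality occurs.

Fix and publish matrices with both properties. If $F(x,i)=F(x',i)$ for some $i$, then $c(x)=c(x')$ and hence $k=k'$. Therefore $x$ and $x'$ are equivalent.

**Hardness of refutation.** Let $u$ be a uniform $4\lambda$-bit string, independent of everything else. With all tuples indexed by $i\in I$, and $\equiv$ denoting equality in distribution,

$$
\begin{aligned}
(w_i)&\equiv(w_i\oplus Hu)\\
&\preceq(f_k(i)\oplus Hu)\\
&\equiv\bigl(f_k(i)\oplus H(u\oplus Ak)\bigr)\\
&\preceq\bigl(f_k(i)\oplus H(G_{4\lambda}(o)\oplus Ak)\bigr).
\end{aligned}
$$

The second line uses (2) with $u$ fixed by averaging. The last line uses the stretched generator with $k$ fixed by averaging. The final tuple is $(F(x,i))_{i\in I}$. ∎

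## C Proof of Lemma 4

Let $\mu^{(r)}$ be the conditional expectation of $\mu_W$ given the first $r$ rows. Then $\mu^{(0)}=\mu$ and $\mu^{(n)}=\mu_W$.

Fix the first $r-1$ rows. Let $p_z$ be the law of the report when record $r$ equals $z$, each earlier record is chosen uniformly from its fixed row, and each later record is chosen uniformly from a freshly sampled row. Then

$$\mu^{(r)}=\frac1L\sum_{j=1}^L p_{z_{rj}},\qquad \bar p:=\mu^{(r-1)}=\frac1L\sum_{j=1}^L\mathbb E\,p_{z_{rj}}.$$

Averaging (1) gives $p_z(E)\le e^\varepsilon\bar p(E)+\delta$ for every $z$ and every set $E$. Write $p_z=a_z+b_z$, where $a_z(y)=\min\{p_z(y),e^\varepsilon\bar p(y)\}$. Taking $E=\{y:p_z(y)>e^\varepsilon\bar p(y)\}$ shows that $\|b_z\|_1\le\delta$.

For each report $y$, independence within row $r$ gives

$$\mathrm{Var}\Bigl(\frac1L\sum_j a_{z_{rj}}(y)\Bigr)\le\frac{e^\varepsilon\bar p(y)}{L^2}\sum_j\mathbb E\,a_{z_{rj}}(y)\le\frac{e^\varepsilon\,\bar p(y)^2}{L}.$$

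Take square roots and sum over $y$. The average of the $a$-parts has expected $\ell_1$ deviation at most $\sqrt{e^\varepsilon/L}$ from its mean. The average of the $b$-parts deviates from its mean by at most $2\delta$. Hence

$$\mathbb E\,\mathrm{TV}(\mu^{(r)},\mu^{(r-1)})\le\delta+\tfrac12\sqrt{e^\varepsilon/L}.$$

Summing over $r$ proves the lemma. ∎

## D Proof of Theorem 2

### D.1 Tools

The decisional linear assumption gives signatures that are unforgeable under chosen-message attack. It also gives the following two noninteractive proof systems for NP [11].

1. A system without setup that is perfectly complete, perfectly sound, and computationally witness-indistinguishable.
2. A perfectly complete system whose reference string is generated in one of two computationally indistinguishable modes. Under every *hiding* string, proofs made from different witnesses have identical distributions. A *binding* string comes with a key that efficiently extracts a witness from every accepted proof.

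### D.2 The Task

A *header* is $h=(vk,\rho_1,\dots,\rho_T,\Pi)$. Here $vk$ is a signature verification key, and the $\rho_t$ are reference strings for the second system. The string $\Pi$ is a proof, in the first system, that all but at most one of the $\rho_t$ are hiding. Its witness is an index together with the generating coins of all the other strings.

A record $(h,u,\sigma)$ is *well formed* if $\Pi$ verifies and $\sigma$ is a valid signature on $u\in\{0,1\}^\lambda$ under $vk$.

The populations are all distributions on well-formed records with a common header. A valid output is a pair $(t,\pi)$, where $\pi$ is an accepted proof under $\rho_t$ that some valid pair $(u,\sigma)$ exists for $vk$.

### D.3 Proof of Part (a)

Take $\tau$ and $\eta$ from Lemma 1 with parameter $\delta_0=1/(nT)$. Let $c$ be the largest number of well-formed records sharing a header.

If $c-\eta\le n/2+1$, the scheme outputs $\bot$. Otherwise, it chooses uniformly a well-formed record with the majority header and an index $t\le T$. It outputs $t$ and a proof under $\rho_t$ made from that record. The test can pass only if there is a majority header, so a linear-time majority algorithm suffices.

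By perfect soundness, the header of any well-formed record has at least $T-1$ hiding strings. On a sample from a population, $c=n>4\tau+2$, so the test passes. The output is then valid with probability at least $1-1/T$.

For privacy, let $Z,Z'$ be neighbors. If neither can pass the test, both give $\bot$. Otherwise, the same header appears in more than $n/2$ well-formed records of each. The chosen records can then be coupled to agree except with probability at most $2/n$.

When $\rho_t$ is hiding, the chosen record has no effect on the law of the proof. So the two laws of $(t,\pi)$ have total variation distance at most $2/(nT)$. The count $c$ changes by at most one, so the test is $(\varepsilon,\delta_0)$-private by Lemma 1. The scheme is therefore statistically $(\varepsilon,3/(nT))$-private.

### D.4 Proof of Part (b)

Let $M$ be a polynomial-size scheme that succeeds with probability $2/3$. Choose $t^*\le T$ uniformly. Generate $\rho_{t^*}$ in binding mode, generate the other strings in hiding mode, and compute $\Pi$ honestly. Generate a signature key pair. Give $M$ a dataset of $n$ records with independent uniform messages $u_1,\dots,u_n$ and honest signatures.

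Let $E$ be the event that $M$ outputs a valid pair with $t=t^*$. This event is efficiently testable given $t^*$. We change the experiment twice.

1. Generate $\rho_{t^*}$ in hiding mode. Its coins are not used in $\Pi$, so indistinguishability of the modes applies.
2. Compute $\Pi$ from the witness with index $1$. All strings are now hiding, so witness indistinguishability applies.

In the resulting experiment, the input of $M$ is a sample from a legitimate population and is independent of $t^*$. There, $E$ has probability at least $2/(3T)$. In the original experiment, it therefore has probability at least $2/(3T)-\mathrm{negl}(\lambda)$.

On $E$, the extraction key yields a valid pair $(u,\sigma)$. Except with negligible probability, $u$ is one of $u_1,\dots,u_n$. Otherwise, a forger could generate the reference strings itself, request the $n$ signatures, run $M$, and extract a signature on a new message.

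Hence, for some position $j$, the extracted message equals $u_j$ with probability at least

$$\frac{2}{3nT}-\mathrm{negl}(\lambda).$$

Now replace record $j$ by an independent record. The output becomes independent of $u_j$, so the same event has probability at most $2^{-\lambda}$.

The first probability exceeds $e^{\lambda/2}2^{-\lambda}+\frac1{2nT}$ by at least $\frac1{6nT}-\mathrm{negl}(\lambda)$. By averaging, we can fix the header, the extraction key and the two neighboring datasets while retaining this gap. The test that extracts a message and compares it with $u_j$ is then a polynomial-size circuit. It violates computational $(\frac\lambda2,\frac1{2nT})$-privacy. ∎
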